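\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,braket,enumitem}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}
\setlist[enumerate]{label={\upshape(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Her}{Her}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SU}{\mathcal{SU}}
\newcommand{\PU}{\mathcal{PU}}
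\newcommand{\Sph}{\mathbb{S}^{2d-1}}
\newcommand{\CP}{\mathbb{CP}^{d-1}}

\title[Optimal query rates on quantum input spaces]{Optimal query rates for H\"older functions\\ on quantum input spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{\textit{MSC2020 Subject Classification:} primary 68Q12, 81P68, 41A25; secondary 46L07, 60B20, 81P50}

\begin{document}

\begin{abstract}
We determine how many calls to an unknown quantum input are needed to evaluate a smooth function of it. The input space is the complex unit sphere, complex projective space, or the special or projective unitary group, and $m$ is its real dimension. For the unit ball of the H\"older class of order $s>0$ with respect to the operator norm, the worst-case number of controlled queries needed to reach a small error $\eps$ with probability $2/3$ is $\eps^{-1}+m\eps^{-1/s}$, up to constants depending only on $s$. Gates between the queries are not counted. For states, the circuits call a preparation unitary and its inverse. On the two groups, no inverse is needed. The proof uses a coherent state as a catalyst, together with a multilinear inequality of noncommutative Grothendieck type.
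\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
\label{sec:intro}

The inputs of a quantum computation lie on manifolds of very large dimension. With $d=2^n$, a pure state of $n$ qubits is a point of the sphere $\Sph$ or, modulo its phase, of the projective space $\CP$. An operation on $n$ qubits is a point of the group $\SU(d)$ or $\PU(d)$. The real dimension $m$ of such a space $G$ is exponential in $n$, so an approximation rate on $G$ should make its dependence on $m$ explicit.

Schmocker \cite{schmocker26} studied Sobolev functions on these four spaces. He truncates the Peter--Weyl expansion and evaluates it at a Solovay--Kitaev approximation of the input. That approximation is computed from a description of the input, the constants depend on $m$, and the cost of estimating the resulting matrix elements is not part of the bound. For an input that is only available as a black box, tomography to accuracy $\delta$ takes about $m/\delta$ calls \cite{haah23,apeldoorn23}, which evaluates a Lipschitz function with about $m/\eps$ calls. In quantum metrology one first localizes the input and then measures the linearized function. This is asymptotically optimal for a fixed number of parameters \cite{qian19,abbas26}. However, linearization requires localization to accuracy $\sqrt{\eps}$, at cost $m/\sqrt{\eps}$, no matter how smooth the function is.

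We find the optimal rate for every order of smoothness and every dimension. Let $\mathcal{C}^s(G)$ be the unit ball of the H\"older class with respect to the operator norm (Definition~\ref{def:holder}). Let $\mathcal{E}_N(f)$ be the smallest error that a circuit with $N$ controlled calls to the input or its inverse guarantees, on every input, with probability $2/3$. We prove that
\begin{equation}
\label{eq:intro}
\sup_{f\in\mathcal{C}^s(G)}\mathcal{E}_N(f)\asymp_s\min\left\lbrace 1,\ \frac{1}{N}+\Big(\frac{m}{N}\Big)^{s}\right\rbrace
\end{equation}
for all $s>0$, $d\geq2$, and $N\geq1$. The constants depend only on $s$, and there are no logarithmic factors. Thus the Heisenberg rate $1/N$ holds on the whole class exactly when $m\lesssim N^{1-1/s}$, whereas linearization stops at $m\approx\sqrt{N}$. Moreover, on $\SU(d)$ and $\PU(d)$ the rate \eqref{eq:intro} is attained \emph{without calls to the inverse}. This contrasts with the $d^2$ calls needed to invert a unitary exactly even once \cite{odake24}. It also contrasts with the estimation of amplitudes, which are merely Lipschitz functions and for which inverses are known to help \cite{tang25a,escudero26}. All our bounds concern the number of queries, and we make no claim about the number of gates.

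For $s\leq2$, the upper bound in \eqref{eq:intro} is what localization and linearization suggest. The difficulty is the range $s>2$, where higher Taylor terms have to be measured with Heisenberg precision. The two familiar approaches lose factors that depend on the dimension. Hadamard tests for a multilinear form are governed by a completely bounded norm, which its ordinary norm does not control \cite{arunachalam19,perezgarcia08}. Classical bias reduction gives the optimal rate $N^{-1/2}+(m/N)^{s/2}$ for $N$ Gaussian samples \cite{ibragimov87,koltchinskii21}, and this is the closest analogue of \eqref{eq:intro}. Applied to the output of tomography, however, it retains the noise in a single direction, which is of order $\sqrt{m}/N$ for states.

Our first idea is to leave the tomography register unmeasured. We prepare a coherent state centred at the input. The reproducing property of such states \cite{bargmann61} expresses the increments of any polynomial exactly through its gradient at nearby complex points. This yields a feasible point of the quantum adversary bound, which the catalyst algorithm of Belovs and Yolcu \cite{belovs23} turns into a circuit. The cost of the coherent state is then added to $1/\eps$ instead of multiplying it.

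Without inverses, the same construction works only if the gradient is a positive matrix. We can add a fixed positive matrix of bounded trace to the gradient, but it has to dominate the gradient at all typical points simultaneously. Our second idea is to learn such a matrix in a bounded number of rounds. This rests on an inequality of Grothendieck type for multilinear forms of arbitrary order on matrices (Theorem~\ref{thm:gt}).

\subsection{Outline}

Section~\ref{sec:forms} defines the H\"older classes and proves the inequality of Grothendieck type. Section~\ref{sec:circuits} introduces query circuits and the coherent-state construction. Section~\ref{sec:rate} contains the main theorem, with the upper bounds for states and unitary operations followed by the lower bound.

\subsection{Notation}

Throughout, $d\geq2$ is any integer, $\ell:=\log(2d)$, and $\ii:=\sqrt{-1}$. Subscripts on $\lesssim$ and $\asymp$ list the parameters on which the constants may depend. No such constant depends on $d$.

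We write $\Vert\cdot\Vert$, $\Vert\cdot\Vert_1$, and $\Vert\cdot\Vert_\HS$ for the operator, trace, and Hilbert--Schmidt norms. The inner product $\braket{\cdot|\cdot}$ is linear in its second argument. The real space of Hermitian matrices is $\Her(d)$, and $(H_\nu)$ is a fixed Hilbert--Schmidt orthonormal basis of it, so that $\sum_\nu H_\nu^2=dI$. The positive and negative parts of a Hermitian matrix are $A_\pm$. If $-B\leq A\leq B'$ with $B,B'\geq0$, then $\tr A_-\leq\tr B$ and $\tr A_+\leq\tr B'$.

For a real $j$-linear form $T$ on a space of matrices, $\Vert T\Vert$ is the supremum of $|T|$ over arguments of operator norm at most one, and $T[X^j]:=T(X,\ldots,X)$. If $T$ is defined on a space $E$ of Hermitian matrices, we define $T^\sharp(X_2,\ldots,X_j)\in E$ by
\[
T(H,X_2,\ldots,X_j)=\tr\big(H\,T^\sharp(X_2,\ldots,X_j)\big),\qquad H\in E,
\]
and extend $T^\sharp$ complex-multilinearly to $E+\ii E$. For $j=1$, $T^\sharp$ is a matrix.

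The letters $g_\nu$ denote independent real standard Gaussians. A standard Gaussian vector $\Gamma$ of $\Her(d)$ or $\R^{d\times d}$ satisfies
\begin{equation}
\label{eq:gauss}
\big\Vert\,\Vert\Gamma\Vert\,\big\Vert_{L^q}\lesssim\sqrt{d}+\sqrt{q},\qquad q\geq1,
\end{equation}
and one of $\R^{a\times b}$ satisfies $\E\Vert\Gamma\Vert\leq\sqrt a+\sqrt b$ (see \cite{vershynin18}). We use the noncommutative Khintchine inequality of Lust-Piquard and Pisier (see \cite[Section~9.8]{pisier03}) in the following form. If $q\geq2$, and if $\sum_\nu A_\nu A_\nu^*$ and $\sum_\nu A_\nu^*A_\nu$ have rank at most $D$, then
\begin{equation}
\label{eq:nck}
\Big\Vert\,\big\Vert\textstyle\sum_\nu g_\nu A_\nu\big\Vert\,\Big\Vert_{L^q}\lesssim\sqrt{q}\,D^{1/q}\max\Big\lbrace\big\Vert\textstyle\sum_\nu A_\nu A_\nu^*\big\Vert,\big\Vert\textstyle\sum_\nu A_\nu^*A_\nu\big\Vert\Big\rbrace^{1/2}.
\end{equation}

\section{H\"older classes and multilinear forms}
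\label{sec:forms}

In this section, we define the function classes and establish the estimates on multilinear forms that will replace the calls to the inverse.

\subsection{H\"older classes}

For $G=\SU(d),\PU(d),\Sph,\CP$, let $\widetilde G$ be $\SU(d),\mathcal{U}(d),\Sph,\Sph$, respectively. Then $\widetilde G\subseteq\C^{d\times r}$, where $r:=d$ for the groups and $r:=1$ for the state spaces. We identify a function on $G$ with its lift to $\widetilde G$. The dimension $m$ equals $d^2-1$, $d^2-1$, $2d-1$, and $2d-2$, respectively.

\begin{definition}
\label{def:holder}
For $s>0$, let $\mathcal{C}^s(G)$ consist of all $f:G\rightarrow[-1,1]$ with the following property. For every $Z\in\widetilde G$ there are symmetric real $j$-linear forms $T_{Z,j}$ on $\C^{d\times r}$, $1\leq j<s$, with $\Vert T_{Z,j}\Vert\leq1$ and
\begin{equation}
\label{eq:taylor}
\Big|f(Z')-f(Z)-\sum_{1\leq j<s}T_{Z,j}\big[(Z'-Z)^j\big]\Big|\leq\Vert Z'-Z\Vert^s,\qquad Z'\in\widetilde G.
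\end{equation}
\end{definition}

\begin{example}
\label{ex:holder}
Let $k:=\lceil s\rceil-1$. Consider a function on the unit ball of $\C^{d\times r}$, phase invariant in the projective cases. Suppose that its derivatives of order $0,\ldots,k$ have norm at most one and that its $k$-th derivative is $(s-k)$-H\"older with constant one. By Taylor's formula, its restriction belongs to $\mathcal{C}^s(G)$. In particular, the acceptance probability of any experiment with $K$ calls to $U,U^*,U^\top,\overline U$ belongs to $\mathcal{C}^s(\SU(d))$ for every $s$, after division by a constant depending only on $K$ and $s$.
\end{example}

\subsection{A multilinear inequality of Grothendieck type}

For a tensor $Y$ and a set $S$ of its indices, the \emph{flattening} $Y_{(S)}$ is the matrix whose rows are labelled by the indices in $S$ and whose columns are labelled by the others. We call $Y_{(S)}Y_{(S)}^*$ the \emph{marginal} on $S$.

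A finite family $Y=(Y_a)$ in $(\C^{d\times d})^{\otimes j}$ is a tensor with $2j+1$ indices. These are the index $a$ and, for each of the $j$ factors or \emph{slots}, a row index and a column index. We call the latter $2j$ indices \emph{legs} and put
\[
\mu(Y):=\max_{c\text{ a leg}}\Vert Y_{(c)}\Vert.
\]
Let $\Vert\cdot\Vert_\pi$ be the projective tensor product of the $j$ operator norms.

\begin{lemma}
\label{lem:proj}
For every $j\geq1$ and every finite family $Y$ in $(\C^{d\times d})^{\otimes j}$, we have
\[
\Big\Vert\,\big\Vert\textstyle\sum_a g_aY_a\big\Vert_\pi\Big\Vert_{L^2}\lesssim_j\ell^{j^2}d^{(j-1)/2}\mu(Y).
\]
\end{lemma}

\begin{proof}
For $j=1$, apply \eqref{eq:nck} with $q=2\ell$. Let $j\geq2$, assume the claim for $j-1$, and normalize $\mu(Y)=1$.

The marginal $\varrho_i$ of $Y$ on slot $i$ acts on $\C^d\otimes\C^d$. Both of its partial traces are at most $I$, so its spectrum lies in $[0,d]$. Put $\lambda_n:=2^n/d$ for $0\leq n\leq\lceil2\log_2d\rceil$. Let $\Pi_{i,n}$ be the spectral projection of $\varrho_i$ for $[0,\lambda_0]$ if $n=0$, and for $(\lambda_n/2,\lambda_n]$ otherwise. Then
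\begin{equation}
\label{eq:ptrace}
\text{both partial traces of $\Pi_{i,n}$ are at most $2\lambda_n^{-1}I$.}
\end{equation}
Indeed, $\Pi_{i,0}\leq I\otimes I$, and $\Pi_{i,n}\leq2\lambda_n^{-1}\varrho_i$ for $n\geq1$.

The tensor $Y$ is the sum of $\lesssim_j\ell^j$ pieces $\widetilde Y:=(\Pi_{1,n_1}\otimes\cdots\otimes\Pi_{j,n_j})Y$. Fix one piece. Its marginal on slot $i$ is at most $\Pi_{i,n_i}\varrho_i\Pi_{i,n_i}$, hence at most $\varrho_i$ and at most $\lambda_{n_i}I$. In particular, $\mu(\widetilde Y)\leq1$. Choose a slot $l$ for which $n_l$ is minimal. We claim that
\begin{equation}
\label{eq:mono}
\Vert\widetilde Y_{(c,l)}\Vert^2\leq2\qquad\text{for every leg $c$ of every slot $i\neq l$,}
\end{equation}
where the rows are labelled by $c$ and both legs of slot $l$.

After transposing slot $i$ if necessary, $c$ is its row leg. Let the matrices $P_\nu\in\C^{d\times d}$ form an orthonormal basis of the range of $\Pi_{i,n_i}$. Then
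\[
\widetilde Y_{(c,l)}=\sum_\nu P_\nu\otimes w_\nu=\sum_\nu(I\otimes w_\nu)(P_\nu\otimes I)
\]
for matrices $w_\nu$ whose rows are labelled by slot $l$ and whose columns are labelled by the indices outside the slots $i$ and $l$. Here $\sum_\nu w_\nu w_\nu^*$ is the marginal of $\widetilde Y$ on slot $l$, and $\sum_\nu P_\nu^*P_\nu$ is the transpose of a partial trace of $\Pi_{i,n_i}$. The operator Cauchy--Schwarz inequality and \eqref{eq:ptrace} give
\[
\Vert\widetilde Y_{(c,l)}\Vert^2\leq\Big\Vert\sum_\nu w_\nu w_\nu^*\Big\Vert\,\Big\Vert\sum_\nu P_\nu^*P_\nu\Big\Vert\leq\frac{2\lambda_{n_l}}{\lambda_{n_i}}\leq2,
\]
which is \eqref{eq:mono}.

Let $\Gamma$ be a standard Gaussian vector of $\R^{d\times d}$, independent of $(g_a)$. Contracting slot $l$ of $\widetilde Y$ with $\Gamma$ gives a family $Y^\Gamma$ with $j-1$ slots, and $\widetilde Y_a=\E[\Gamma\otimes Y_a^\Gamma]$ with $\Gamma$ placed in slot $l$. For each remaining leg $c$, the matrix $Y^\Gamma_{(c)}$ is a Gaussian series. The two sums in \eqref{eq:nck} for this series have rank at most $d^3$ and norms $\Vert\widetilde Y_{(c)}\Vert^2\leq1$ and $\Vert\widetilde Y_{(c,l)}\Vert^2\leq2$. Hence $\Vert\mu(Y^\Gamma)\Vert_{L^2}\lesssim_j\sqrt\ell$. Minkowski's inequality, the induction hypothesis, and \eqref{eq:gauss} now yield
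\[
\Big\Vert\,\big\Vert\textstyle\sum_a g_a\widetilde Y_a\big\Vert_\pi\Big\Vert_{L^2}\lesssim_j\ell^{(j-1)^2}d^{(j-2)/2}\,\E\big[\Vert\Gamma\Vert\,\mu(Y^\Gamma)\big]\lesssim_j\ell^{(j-1)^2+1/2}d^{(j-1)/2}.
\]
We sum over the pieces and use $(j-1)^2+\frac12+j\leq j^2$.
\end{proof}

The estimate \eqref{eq:mono} is a one-shot counterpart of the weak monotonicity of quantum entropy \cite{lieb73}, which suggested the choice of $l$.

For a positive definite $\rho\in\Her(d)$, define
\[
J_\rho H:=d^{-3/2}\rho^{-1/2}H\rho^{-1/2}.
\]
For a real $j$-linear form $T$ on $\Her(d)$, let $T^\rho$ be the tensor with entries $T(J_\rho H_{\nu_1},\ldots,J_\rho H_{\nu_j})$. We introduce the norms
\begin{equation}
\label{eq:bracket}
[T]_\rho:=
\begin{cases}
\Vert\rho^{-1/2}T^\sharp\rho^{-1/2}\Vert,&j=1,\\[2pt]
d^2\max_{\emptyset\neq S\subsetneq\lbrace1,\ldots,j\rbrace}\Vert T^\rho_{(S)}\Vert,&j\geq2.
\end{cases}
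\end{equation}

\begin{theorem}
\label{thm:gt}
For every real $j$-linear form $T$ on $\Her(d)$ there is a density matrix $\sigma$ such that, for all $\rho\geq\sigma+I/d$,
\[
[T]_\rho\leq\Vert T\Vert\quad\text{if }j=1,\qquad\qquad[T]_\rho\lesssim_j\ell^{j^2}\Vert T\Vert\quad\text{if }j\geq2.
\]
\end{theorem}

For $j=2$, this follows, without logarithms, from the noncommutative Grothendieck inequality of Pisier and Haagerup. The separation argument below is the standard one from that theory (see \cite{pisier12}).

\begin{proof}
We may assume $\Vert T\Vert=1$. For $j=1$, take $\sigma:=|T^\sharp|$.

Let $j\geq2$. The complex-multilinear extension of $T$ has norm at most $2^j$. Fix a non-empty proper subset $S$ of the slots. Let $Y$ and $Y'$ be finite families, with the same index set, of tensors on the slots in $S$ and in its complement, respectively. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:proj},
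\begin{equation}
\label{eq:gt1}
\Big|\sum_aT(Y_a\otimes Y'_a)\Big|=\Big|\E\,T\Big(\sum_ag_aY_a\otimes\sum_ag_aY'_a\Big)\Big|\leq K\mu(Y)\mu(Y'),
\end{equation}
where $K\lesssim_j\ell^{j^2}d^{(j-2)/2}$.

For a density matrix $\sigma$ and a single tensor $y$, put $\Psi_\sigma(y):=\sum_c\Vert\sigma_c^{1/2}y\Vert_\HS^2$. The sum is over the legs of $y$, and $\sigma_c^{1/2}$ multiplies the slot of $c$ by $\sigma^{1/2}$, from the left for a row leg and from the right for a column leg. The map $\sigma\mapsto\Psi_\sigma(y)$ is linear and non-negative, and $\max_\sigma\sum_a\Psi_\sigma(Y_a)\geq\mu(Y)^2$. By \eqref{eq:gt1}, each of the affine functions
\[
\sigma\mapsto\sum_a\big(K\Psi_\sigma(Y_a)+K\Psi_\sigma(Y'_a)-\re T(Y_a\otimes Y'_a)\big)
\]
has a non-negative maximum over the density matrices. These functions form a convex cone, which is therefore disjoint from the open cone of strictly negative continuous functions. The Hahn--Banach theorem gives a probability measure under which all of them have non-negative integral. They are then all non-negative at its barycentre $\sigma_S$.

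Let $\sigma$ be the average of the matrices $\sigma_S$ over $S$. Taking families with one element and optimizing over scalar multiples, we obtain
\begin{equation}
\label{eq:gt2}
|T(y\otimes y')|\leq2^{j+1}K\,\Psi_\sigma(y)^{1/2}\Psi_\sigma(y')^{1/2}.
\end{equation}
If $\rho\geq\sigma+I/d$, then $\Vert\sigma^{1/2}\rho^{-1/2}\Vert\leq1$ and $\Vert\rho^{-1/2}\Vert^2\leq d$. For a tensor $y$ with $p$ slots, this gives
\[
\Psi_\sigma(J_\rho^{\otimes p}y)\leq2p\,d^{-3p}d^{2p-1}\Vert y\Vert_\HS^2=2p\,d^{-p-1}\Vert y\Vert_\HS^2.
\]
Hence \eqref{eq:gt2} implies $\Vert T^\rho_{(S)}\Vert\lesssim_jKd^{-j/2-1}\lesssim_j\ell^{j^2}d^{-2}$.
\end{proof}

The norms \eqref{eq:bracket} are stable under the two operations that our circuits perform.

\begin{lemma}
\label{lem:stable}
Let $T$ be a real $j$-linear form on $\Her(d)$, and let $\rho$ be positive definite.
\begin{enumerate}
\item If $\rho'\geq\rho$, then $[T]_{\rho'}\leq[T]_\rho$.
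\item If $j\geq2$, $q\geq2\ell$, and $\Gamma:=\sum_\nu g_\nu H_\nu$, then the $(j-1)$-linear form $T':=T(\cdot,\ldots,\cdot,J_\rho\Gamma)$ satisfies $\Vert[T']_\rho\Vert_{L^q}\lesssim_j\sqrt q\,[T]_\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The matrix $P:=\rho^{1/2}(\rho')^{-1/2}$ is a contraction. For $j=1$, use $(\rho')^{-1/2}T^\sharp(\rho')^{-1/2}=P^*\rho^{-1/2}T^\sharp\rho^{-1/2}P$. For $j\geq2$, use $J_{\rho'}H=J_\rho(PHP^*)$ and the fact that $H\mapsto PHP^*$ contracts the Hilbert--Schmidt norm.

(ii) For $j\geq3$, each flattening $(T')^\rho_{(S)}$ is a Gaussian series. The two sums in \eqref{eq:nck} have norms $\Vert T^\rho_{(S)}\Vert^2$ and $\Vert T^\rho_{(S\cup\lbrace j\rbrace)}\Vert^2$ and rank at most $d^{2j}$, and the claim follows. For $j=2$, we have $\rho^{-1/2}(T')^\sharp\rho^{-1/2}=\sum_\nu g_\nu A_\nu$ with $A_\nu:=d^{3/2}\sum_{\nu'}T^\rho_{\nu',\nu}H_{\nu'}$. Since
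\[
\sum_\nu A_\nu^2\leq d^3\Vert T^\rho_{(1)}\Vert^2\sum_{\nu'}H_{\nu'}^2=[T]_\rho^2\,I,
\]
the claim follows from \eqref{eq:nck} again.
\end{proof}

\section{Query circuits and coherent states}
\label{sec:circuits}

In this section, we fix the model of computation and construct the state from which a polynomial of the input is read off.

\subsection{Query circuits}

An \emph{oracle} for $Z\in\widetilde G$ is any $U\in\mathcal{U}(d)$ whose first $r$ columns form $Z$. Thus $U=Z$ on the groups, and $Ue_1=Z$ on the state spaces.

\begin{definition}
A \emph{circuit with $N$ queries} makes $N$ calls to controlled-$U$ or controlled-$U^*$. Between the calls it may apply arbitrary unitaries and measurements, which can depend on earlier outcomes but not on $U$. It returns a real number. Let $Q(f,\eps)$ be the least $N$ for which some circuit returns $f(Z)$ up to error $\eps$ with probability at least $2/3$, for every $Z\in\widetilde G$ and every oracle for $Z$. We define $Q^{\rightarrow}(f,\eps)$ in the same way for circuits that never call controlled-$U^*$.
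\end{definition}

With this notation, $\mathcal{E}_N(f)=\inf\lbrace\eps>0:Q(f,\eps)\leq N\rbrace$.

\begin{remark}
\label{rem:model}
We allow separable workspaces and continuous outcomes for convenience. After the measurements are deferred, every intermediate state is a polynomial of degree at most $N$ in the entries of $U$ and $\overline U$. These states span a finite-dimensional space, so finitely many qubits suffice once the output is rounded. For the same reason, output probabilities are polynomials of degree at most $2N$ \cite{beals01,she23}. Each adaptive choice below is made from a non-empty compact set that depends on the earlier outcomes with closed graph, and can therefore be made measurably.
\end{remark}

\subsection{State preparation with a catalyst}

Let $E\subseteq\Her(d')$ be a real subspace. The \emph{Cayley transform} of $X\in E$ is the unitary $C_X:=(I+\ii X)(I-\ii X)^{-1}$. The next lemma is the algorithm of Belovs and Yolcu \cite{belovs23}, specialized to this oracle. We give the proof because we need to track the two kinds of calls separately. All calls are controlled.

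\begin{lemma}
\label{lem:catalyst}
Let $(\tau_X)_{X\in E}$ be unit vectors in a separable Hilbert space $\mathcal{H}$. Let $\Omega$ be a standard $\sigma$-finite measure space, let $\xi_X\in L^2(\Omega)$, and let $A:\Omega\rightarrow\Her(d')$ be measurable with $a_\pm(X):=\int_\Omega|\xi_X|^2\tr A_\pm<\infty$. Assume that
\begin{equation}
\label{eq:cert}
\braket{\tau_X|\tau_Y}-1=\ii\int_\Omega\overline{\xi_X}\,\xi_Y\tr\big(A(Y-X)\big),\qquad X,Y\in E.
\end{equation}
Then, for every $N\geq1$, there is a circuit with $N$ calls to each of $C_X$ and $C_X^*$ that prepares $\tau_X$ up to norm error $2\sqrt{(a_+(X)+a_-(X))/N}$ whenever $\Vert X\Vert\leq1$. Deleting all calls to $C_X^*$ increases this bound by at most $2\sqrt{Na_-(X)}$.
\end{lemma}

\begin{proof}
In $\mathcal{K}:=L^2(\Omega;\C^{d'\times d'})^{\oplus2}$, define $v_X:=v_X^+\oplus v_X^-$ by
\[
v_X^\pm:=2^{-1/2}\,\xi_X\,(I\mp\ii X)A_\pm^{1/2}.
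\]
Then $\Vert v_X^\pm\Vert^2\leq a_\pm(X)$ if $\Vert X\Vert\leq1$. Let $O_X$ multiply the first summand by $C_X$ and the second by $C_X^*$, from the left. This replaces $I\mp\ii X$ by $I\pm\ii X$. Since
\[
(I+\ii X)(I-\ii Y)-(I-\ii X)(I+\ii Y)=2\ii(X-Y),
\]
the assumption \eqref{eq:cert} gives $\braket{v_X|v_Y}-\braket{O_Xv_X|O_Yv_Y}=1-\braket{\tau_X|\tau_Y}$. Fix a unit vector $e_0\in\mathcal{H}$. The families $e_0\oplus O_Xv_X$ and $\tau_X\oplus v_X$ have the same Gram matrix. After enlarging $\mathcal{H}$, there is thus a unitary $\mathcal{W}$, independent of $X$, that maps the first family to the second.

The circuit acts on $\mathcal{H}^{\oplus N}\oplus\mathcal{K}$. Its $t$-th step applies $O_X$ to $\mathcal{K}$, and then $\mathcal{W}$ to the sum of $\mathcal{K}$ and the $t$-th copy of $\mathcal{H}$. The $N$ steps perform
\[
N^{-1/2}(e_0,\ldots,e_0,v_X)\quad\mapsto\quad N^{-1/2}(\tau_X,\ldots,\tau_X,v_X).
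\]
Omitting the last component on both sides causes an error of at most $2\Vert v_X\Vert/\sqrt N$. What remains is a fixed initial state, and the product of $\tau_X$ with a fixed state. In the displayed run, each call to $C_X^*$ acts on $N^{-1/2}v_X^-$. Deleting these calls one at a time changes the final state by at most $2\sqrt N\Vert v_X^-\Vert$ in total.
\end{proof}

\subsection{Coherent states}

Let $(B_\nu)_{\nu\leq D}$ be a basis of $E$, and let $(V_\nu)$ be the dual basis of $E$, so that $\tr(V_\nu B_{\nu'})=\delta_{\nu,\nu'}$. Define the Gaussian matrices
\[
\zeta:=\sum_\nu g_\nu B_\nu\qquad\text{and}\qquad\eta:=\sum_\nu g_\nu V_\nu.
\]
For a symmetric real $k$-linear form $T$ on $E$ and $z_1,\ldots,z_k\in E+\ii E$, let
\begin{equation}
\label{eq:F}
F(z):=\text{the Hermitian part of }\sum_{i=1}^kT^\sharp(z_1,\ldots,z_{i-1},z_{i+1}^*,\ldots,z_k^*).
\end{equation}
We write $F_X$ for its value at $z_i=X+\zeta_i+\ii\zeta_i'$, where all $\zeta_i,\zeta_i'$ are independent copies of $\zeta$.

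\begin{proposition}
\label{prop:coherent}
Let $k\geq1$, $R,R'\in\Her(d')$, and $M>0$. There are unit vectors $(\tau_X)_{X\in E}$ that satisfy the assumptions of Lemma~\ref{lem:catalyst} with
\begin{equation}
\label{eq:cost}
a_\pm(X)=\E\tr\big(R+\sqrt{k/2}\,\eta\big)_\pm+\frac M2\,\E\tr(R'+F_X)_\pm.
\end{equation}
A fixed measurement of $\tau_X$ returns a sample of $X+\zeta$, together with a number that lies within $\eps$ of $T[X^k]+\tr(R'X)$ with probability at least $1-2/(M\eps)$, for every $\eps>0$.
\end{proposition}

\begin{proof}
Let $x,y\in\R^D$ be the coordinates of $X,Y$ in the basis $(B_\nu)$, and let $\gamma$ be the standard Gaussian density on $\R^D$. Define
\[
\kappa_X(w,p):=\gamma(w-x)^{1/2}\gamma(p)^{1/2}e^{\ii p\cdot x/2},\qquad w,p\in\R^D.
\]
Then
\[
\overline{\kappa_X}\kappa_Y=e^{-|x-y|^2/8}\,\gamma\Big(w-\frac{x+y}2\Big)\gamma(p)\,e^{\ii p\cdot(y-x)/2}.
\]
With $\phi:=e^{-|x-y|^2/4}$, the integrals of $1$, $w$, and $p$ against this function are $\phi$, $\phi(x+y)/2$, and $\ii\phi(y-x)/2$. For the matrix $z:=\sum_\nu(w_\nu+\ii p_\nu)B_\nu$, this means
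\begin{equation}
\label{eq:repro}
\int\overline{\kappa_X}\kappa_Y=\phi,\qquad\int\overline{\kappa_X}\kappa_Y\,z=\phi X,\qquad\int\overline{\kappa_X}\kappa_Y\,z^*=\phi Y.
\end{equation}

Put $K_X:=e^{\ii\tr(RX)}\kappa_X^{\otimes k}$ and $A_0:=R+\sqrt{k/2}\,\eta$. Under the density $|K_X|^2$, the matrix $F(z_1,\ldots,z_k)$ has the law of $F_X$. Since $\tr(\eta(Y-X))=g\cdot(y-x)$, we have
\begin{equation}
\label{eq:Phi}
\Phi:=\braket{K_X|K_Y}=e^{\ii\tr(R(Y-X))}\phi^k=\E\,e^{\ii\tr(A_0(Y-X))}.
\end{equation}
By \eqref{eq:repro} and multilinearity, the sum in \eqref{eq:F} integrates against $\overline{K_X}K_Y$ to $\Phi\sum_iT^\sharp(X,\ldots,X,Y,\ldots,Y)$, with $i-1$ arguments equal to $X$. By symmetry of $T$, its adjoint has the same integral. Let $\psi(X):=T[X^k]+\tr(R'X)$. A telescoping sum now gives the exact identity
\begin{equation}
\label{eq:key}
\Phi\cdot\big(\psi(Y)-\psi(X)\big)=\int\overline{K_X}K_Y\tr\big((R'+F)(Y-X)\big).
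\end{equation}

Define $\theta_X\in L^2(\R)$ by $\theta_X(t):=M^{-1/2}e^{\ii t\psi(X)}$ on $[0,M]$ and zero elsewhere, and put $\tau_X:=K_X\otimes\theta_X$. Let $t$ and $u$ be independent and uniform on $[0,M]$ and $[0,1]$. From $e^{\ii b}-1=\ii b\,\E e^{\ii ub}$, \eqref{eq:Phi}, and \eqref{eq:key}, we get
\begin{align*}
\braket{\tau_X|\tau_Y}-1&=(\Phi-1)+\Phi\cdot\E\big[e^{\ii t(\psi(Y)-\psi(X))}-1\big]\\
&=\ii\,\E\Big[e^{\ii u\tr(A_0(Y-X))}\tr\big(A_0(Y-X)\big)\Big]\\
&\quad+\ii\,\E\int e^{\ii ut(\psi(Y)-\psi(X))}\,\overline{K_X}K_Y\tr\big(t(R'+F)(Y-X)\big).
\end{align*}
This is \eqref{eq:cert} on a disjoint union of two measure spaces. On the first, $A=A_0$ and $\xi_X=e^{\ii u\tr(A_0X)}$. On the second, $A=t(R'+F)$ and $\xi_X=e^{\ii ut\psi(X)}K_X$. The formula \eqref{eq:cost} follows.

Finally, measuring $w$ in the first factor of $K_X$ gives a sample of $X+\zeta$. Measuring $\theta_X$ in the Fourier basis gives $\psi(X)+b$, where $b$ has density $2\sin^2(Mb/2)/(\pi Mb^2)$. Hence $\Prob(|b|>\eps)\leq4/(\pi M\eps)$.
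\end{proof}

For $T=0$, this is a Gaussian version of tomography by phase gradients \cite{jordan05,apeldoorn23}. The additional content is \eqref{eq:key}, which makes the two costs in \eqref{eq:cost} additive.

\section{Approximation rates for H\"older functions on quantum input spaces}
\label{sec:rate}

In this section, we prove the main result. The upper bounds are obtained in Sections~\ref{sec:states} and~\ref{sec:groups}. In both cases we localize the input to accuracy of order $\eps^{1/s}$ and then estimate the Taylor polynomial at the point found. The lower bound is proved in Section~\ref{sec:lower}.

\begin{theorem}
\label{thm:main}
For every $s>0$ there is $\eps_s>0$ such that the following holds for all $d\geq2$ and $\eps\in(0,\eps_s]$. If $G\in\lbrace\SU(d),\PU(d),\Sph,\CP\rbrace$ and $m:=\dim(G)$, then
\[
\sup_{f\in\mathcal{C}^s(G)}Q(f,\eps)\asymp_s\frac1\eps+\frac{m}{\eps^{1/s}}.
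\]
For $G\in\lbrace\SU(d),\PU(d)\rbrace$, the same holds with $Q^{\rightarrow}$ in place of $Q$.
\end{theorem}

\begin{corollary}
The rate \eqref{eq:intro} holds on all four spaces. On $\SU(d)$ and $\PU(d)$, it is attained without calls to the inverse.
\end{corollary}

\begin{proof}
Put $e_N:=N^{-1}+(m/N)^s$. For the upper bound, apply Theorem~\ref{thm:main} with $\eps:=Ce_N$ and $C$ large. If this exceeds $\eps_s$, return zero instead. For the lower bound, apply it with $\eps:=c\min\lbrace1,e_N\rbrace$ and $c$ small.
\end{proof}

\subsection{Functions of quantum states}
\label{sec:states}

We encode a vector $v\in\C^d$ by
\[
X_v:=\begin{pmatrix}0&v^*\\v&0\end{pmatrix}\in\Her(d+1),\qquad E:=\lbrace X_v:v\in\C^d\rbrace.
\]
Then $\Vert X_v\Vert=|v|$, $\Vert X_v\Vert_1=2|v|$, and $\tr(X_vX_w)=2\re(v^*w)$. In particular, the trace norm and the operator norm are dual to each other on $E$. If $x=Ue_1$, then
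\[
C_{X_x}=(1\oplus U)\,C_{X_{e_1}}(1\oplus U^*).
\]
Hence a call to $C_{X_x}$ or its inverse costs two queries.

\begin{proof}[Proof of the upper bound for $\Sph$ and $\CP$]
Let $(b_\nu)$ be a real orthonormal basis of $\C^d$, let $\delta\in(0,1]$, and put $B_\nu:=\delta(2d)^{-1/2}X_{b_\nu}$. Then $V_\nu=(2\delta)^{-1}(2d)^{1/2}X_{b_\nu}$, so that
\[
\E\Vert\zeta\Vert\leq\delta\qquad\text{and}\qquad\E\Vert\eta\Vert_1\leq2d/\delta.
\]
Let $T$ be a symmetric $k$-linear form and $\Vert X\Vert=1$. Expanding \eqref{eq:F} into terms with arguments in $E$ gives $\E\Vert F_X\Vert_1\leq k3^{k-1}\Vert T\Vert$. Take $R=R'=0$ in Proposition~\ref{prop:coherent}. By Lemma~\ref{lem:catalyst}, we can prepare $\tau_X$ up to any constant error $\beta$ with
\begin{equation}
\label{eq:statecost}
\lesssim_{k,\beta}d/\delta+M\Vert T\Vert\quad\text{queries.}
\end{equation}

First take $k=1$, $T=0$, and $\delta$ a small multiple of $\eps^{1/s}$. We sample $X_x+\zeta$ and let $X_{x_0}$ be a nearest point with $|x_0|=1$, so that $|x-x_0|\leq2\Vert\zeta\Vert$. With probability at least $0.9$, we have $|x-x_0|^s\leq\eps/2$. This step costs $\lesssim_sd\eps^{-1/s}$ queries.

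On this event, \eqref{eq:taylor} shows that the Taylor polynomial at $x_0$ approximates $f(x)$ within $\eps/2$. Expanded around zero, it is a known constant plus $\sum_{1\leq j<s}T_j[x^j]$, with known symmetric forms satisfying $\Vert T_j\Vert\lesssim_s1$. Apply \eqref{eq:statecost} to each $T_j$, with $\delta=1$ and $M$ a large multiple of $1/\eps$. This estimates the sum within $\eps/2$, with probability at least $0.9$, using $\lesssim_sd+1/\eps$ queries.
\end{proof}

\subsection{Functions of unitary operations}
\label{sec:groups}

We now take $E:=\Her(d)$ and use forward calls only. In view of Lemma~\ref{lem:catalyst}, the matrices $R$ and $R'$ have to be chosen so that $a_-(X)$ is negligible.

\begin{proposition}
\label{prop:forward}
Let $k\geq1$, $\beta\in(0,1)$, and $\eps\in(0,1/2]$. Let $T$ be a symmetric real $k$-linear form on $\Her(d)$ with $\Vert T\Vert\leq1$. There is a circuit with
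\[
\lesssim_{k,\beta}\eps^{-1}+d^2\log(1/\eps)^{k^2+1}
\]
calls to $C_X$, and none to $C_X^*$, that returns $T[X^k]$ up to error $\eps$ with probability at least $1-\beta$, for every $X\in\Her(d)$ with $\Vert X\Vert\leq1$.
\end{proposition}

\begin{proof}
Put $q:=C_0\log(d/\eps)$ with $C_0\geq8$ to be chosen. Then $q\geq\max\lbrace2\ell,C_0\rbrace$. Implicit constants depend only on $k$ and $\beta$. Except in the final query counts of Steps~2 and~4, they do not depend on $C_0$. Let $\Gamma:=\sum_\nu g_\nu H_\nu$. By \eqref{eq:gauss}, there is $L\lesssim1+\sqrt{q/d}$ such that $\Theta:=\Vert\Gamma\Vert/(L\sqrt d)$ satisfies $\Vert\Theta\Vert_{L^q}\leq1/e$. Every non-negative random variable $\Theta$ with this property obeys
\begin{equation}
\label{eq:tail}
\Prob(\Theta>1)\leq e^{-q}\qquad\text{and}\qquad\E(\Theta-1)_+\leq e^{-q}.
\end{equation}

\emph{Step 1: Gaussian observations.} Let $\rho\geq I/d$ with $\tr\rho\leq k+1$, and let $\delta\in(0,1]$ satisfy $1/\delta\lesssim q^{k^2+1/2}$. For the basis $B_\nu:=\delta J_\rho H_\nu$, we have
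\[
\zeta=\delta J_\rho\Gamma,\qquad\Vert\zeta\Vert\leq\delta L\Theta,\qquad\eta=\delta^{-1}d^{3/2}\rho^{1/2}\Gamma\rho^{1/2}.
\]
Choose $R:=\sqrt{k/2}\,L\delta^{-1}d^2\rho$. Then $(1-\Theta)R\leq R+\sqrt{k/2}\,\eta\leq(1+\Theta)R$. For the zero form and $R'=0$, it follows from \eqref{eq:cost} and \eqref{eq:tail} that
\begin{equation}
\label{eq:apm}
a_+(X)\lesssim a\quad\text{and}\quad a_-(X)\lesssim ae^{-q},\qquad\text{where }a:=\eps^{-1}+Ld^2/\delta.
\end{equation}

Whenever \eqref{eq:apm} holds, Lemma~\ref{lem:catalyst} prepares $\tau_X$ with $\lceil C_1a\rceil$ forward calls up to error $\lesssim C_1^{-1/2}+C_1^{1/2}ae^{-q/2}$. Moreover, $a\lesssim e^{2q/C_0}q^{k^2+1}\leq e^{q/4}q^{k^2+1}$. Choosing first $C_1$ and then $C_0$ large makes this error, and also $e^{-q}$, smaller than any prescribed constant. We will prepare at most $k^2+2$ states, so we may treat them as exact at a cost of $\beta/3$ in probability. In particular, we can sample $X+\delta J_\rho\Gamma$ with $\lesssim a$ calls.

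\emph{Step 2: the case $\eps\geq d^{-1/2}$.} Take $\rho:=I/d$ and independent samples $W_i=X+\delta d^{-1/2}\Gamma_i$. We return $T(W_1,\ldots,W_k)$, the usual unbiased estimator of a polynomial (see, e.g., \cite{koltchinskii23}). Its error is
\[
\delta d^{-1/2}\sum_{i=1}^k\tr\big(\Gamma_i\,T^\sharp(W_1,\ldots,W_{i-1},X,\ldots,X)\big).
\]
Given $W_1,\ldots,W_{i-1}$, the $i$-th trace is a centred Gaussian. Its standard deviation is at most $\prod_{i'<i}\Vert W_{i'}\Vert$, because $\Vert\cdot\Vert_\HS\leq\Vert\cdot\Vert_1$. By \eqref{eq:gauss}, the error has $L^2$-norm $\lesssim\delta d^{-1/2}\leq\delta\eps$. Thus a small constant $\delta$ suffices. In this case $q\lesssim\log d$, so $L\lesssim1$, and the number of calls is $\lesssim d^2$.

\emph{Step 3: learning the weight.} From now on, let $\eps<d^{-1/2}$. Fix $1\leq\Lambda\lesssim\ell^{k^2}$ such that Theorem~\ref{thm:gt} holds with the factor $\Lambda$ for all orders $2,\ldots,k$. Put $b:=2^k+1$ and $\delta:=c/(\sqrt q\,\Lambda)$, where $c>0$ is a small constant depending only on $k$. In particular, we may assume $\delta L\leq1$. Consider the unknown $j$-linear forms
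\[
T_j:=T(\cdot,\ldots,\cdot,X,\ldots,X),\qquad j=1,\ldots,k.
\]
Suppose that $[T_i]_\rho\leq b\Lambda$ for all $i>j$, and let $\zeta_1,\zeta_2,\ldots$ be independent copies of $\delta J_\rho\Gamma$. Applying Lemma~\ref{lem:stable}(ii) to one argument at a time, we obtain
\begin{equation}
\label{eq:chaos}
\big\Vert[T_{j+l}(\cdot,\ldots,\cdot,\zeta_1,\ldots,\zeta_l)]_\rho\big\Vert_{L^q}\lesssim_k(\delta\sqrt q)^l\Lambda\leq c,\qquad1\leq l\leq k-j.
\end{equation}

Start with $\rho_{k+1}:=I/d$. For $j=k,k-1,\ldots,1$, draw independent samples $W_{j+1},\ldots,W_k$ of $X+\delta J_{\rho_{j+1}}\Gamma$ and form the known $j$-linear form
\[
\widehat T_j:=T(\cdot,\ldots,\cdot,W_{j+1},\ldots,W_k).
\]
Let $\sigma_j$ be the density matrix that Theorem~\ref{thm:gt} provides for $\widehat T_j$, and put $\rho_j:=\rho_{j+1}+\sigma_j$. Note that $\tr\rho_j\leq k+1$. We claim that, with probability at least $1-k^2e^{-q}\geq1-\beta/3$,
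\begin{equation}
\label{eq:inv}
[T_j]_{\rho_j}\leq b\Lambda\quad\text{for }j=2,\ldots,k,\qquad\text{and}\qquad[T_1]_{\rho_1}\leq b.
\end{equation}

Suppose that \eqref{eq:inv} holds for the indices larger than $j$, and condition on the earlier rounds. By Lemma~\ref{lem:stable}(i), the estimate \eqref{eq:chaos} applies with $\rho=\rho_{j+1}$. Since $T$ is symmetric, $\widehat T_j-T_j$ is a sum of fewer than $2^k$ forms of the kind appearing there. For small $c$, it follows that $\Vert[\widehat T_j-T_j]_{\rho_{j+1}}\Vert_{L^q}\leq1/e$. By \eqref{eq:tail}, outside an event of probability $ke^{-q}$ we have $[\widehat T_j-T_j]_{\rho_{j+1}}\leq1$ and $\Vert W_i\Vert\leq2$ for all $i$. Then $\Vert\widehat T_j\Vert\leq2^k$ and
\[
[T_j]_{\rho_j}\leq1+[\widehat T_j]_{\rho_j}.
\]
Theorem~\ref{thm:gt} bounds the right-hand side by $b\Lambda$ if $j\geq2$ and by $b$ if $j=1$. This proves the claim.

\emph{Step 4: estimation.} Assume \eqref{eq:inv} and put $\rho:=\rho_1$. Apply Proposition~\ref{prop:coherent} to $T$, with the basis and the matrix $R$ from Step~1, and with
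\[
R':=(kb+1)\rho\qquad\text{and}\qquad M:=24/(\beta\eps).
\]
Expanding \eqref{eq:F} shows that $F_X-kT_1^\sharp$ is a sum of at most $k3^{k-1}$ matrices $\pm T_{1+l}^\sharp(\zeta_1,\ldots,\zeta_l)$ with $l\geq1$. In each of them, the arguments are independent copies of $\zeta$. By \eqref{eq:chaos} with $j=1$, the variable
\[
\Theta':=\Vert\rho^{-1/2}(F_X-kT_1^\sharp)\rho^{-1/2}\Vert
\]
satisfies $\Vert\Theta'\Vert_{L^q}\leq1/e$ for small $c$. Since $-b\rho\leq T_1^\sharp\leq b\rho$, we have
\[
(1-\Theta')\rho\leq R'+F_X\leq(2kb+1+\Theta')\rho.
\]
By \eqref{eq:cost} and \eqref{eq:tail}, the bounds \eqref{eq:apm} hold again. Thus $\lesssim a$ forward calls estimate $T[X^k]+\tr(R'X)$ within $\eps/2$, with failure probability at most $\beta/6$. The same procedure with the zero form and the same $R'$ estimates $\tr(R'X)$. We return the difference.

The total failure probability is at most $\beta$. Since $d<\eps^{-2}$, we have $q\lesssim\log(1/\eps)$, and therefore $a\lesssim\eps^{-1}+d^2\log(1/\eps)^{k^2+1}$.
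\end{proof}

\begin{proof}[Proof of the upper bound for $\SU(d)$ and $\PU(d)$]
Let $\delta\leq1/12$ be a small multiple of $\eps^{1/s}$. By \cite[Theorem~1.1 and Proposition~1.6]{haah23}, $\lesssim d^2/\delta$ forward calls produce a unitary $\widehat U$ such that, with probability at least $0.99$, $\Vert U-e^{\ii\theta}\widehat U\Vert\leq\delta$ for some $\theta\in\R$. All eigenvalues of $\widehat U^*U$ then lie within $\delta$ of $e^{\ii\theta}$. Phase estimation on an arbitrary state finds one of them to accuracy $\delta$, with probability at least $0.99$, using $\lesssim1/\delta$ forward calls. We now know a matrix within $3\delta$ of $U$. A nearest point $U_0\in\widetilde G$ to this matrix satisfies $\Vert U-U_0\Vert\leq6\delta$.

Consequently, $U_0^*U=C_X$ for some $X\in\Her(d)$ with $\Vert X\Vert\leq6\delta\leq1/2$, and a call to $C_X$ costs one forward query. Insert
\[
U-U_0=2U_0\sum_{l\geq1}(\ii X)^l
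\]
into \eqref{eq:taylor} and collect the terms of each degree $j<s$ in $X$. After symmetrization, this gives known symmetric real forms $T_j$ on $\Her(d)$ with $\Vert T_j\Vert\lesssim_s1$ and
\[
\Big|f(U)-f(U_0)-\sum_{1\leq j<s}T_j[X^j]\Big|\lesssim_s\delta^s.
\]
By the choice of $\delta$, the left-hand side is at most $\eps/2$. Proposition~\ref{prop:forward}, applied to each normalized $T_j$, estimates the sum within $\eps/2$ with probability at least $0.9$. Since $\log(1/\eps)^{j^2+1}\lesssim_s\eps^{-1/s}$ for $j<s$, we conclude that $Q(f,\eps)\leq Q^{\rightarrow}(f,\eps)\lesssim_s\eps^{-1}+d^2\eps^{-1/s}$.
\end{proof}

For example, on $\mathcal{C}^4(\PU(d))$ the Heisenberg rate sets in at $N\asymp d^{8/3}$, while linearization needs $N\asymp d^4$. The acceptance probabilities in Example~\ref{ex:holder} can be estimated with $\lesssim_{K,\alpha}\eps^{-1}+d^2\eps^{-\alpha}$ forward queries for every $\alpha>0$, although the experiment itself may use $U^*$, $U^\top$, and $\overline U$.

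\subsection{Optimality of the rates}
\label{sec:lower}

The hard functions are signed sums of bumps, as in classical functional estimation (compare \cite{koltchinskii21}). We combine them with a local version of the polynomial method.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Since $Q\leq Q^{\rightarrow}$, it suffices to consider $Q$, and we may treat the two terms separately.

\emph{The term $1/\eps$.} The phase-invariant quadratic function $f(Z):=\frac14\re(Z_{1,1}\overline{Z_{2,1}})$ belongs to $\mathcal{C}^s(G)$ for every $s$. It vanishes for the oracle $I$. If $\eps\leq1/40$, it exceeds $2\eps$ for the rotation by the angle $20\eps$ in the plane of $e_1$ and $e_2$. After $N$ queries, the states for these two oracles differ by at most $20N\eps$ in norm. Distinguishing them requires $N\gtrsim1/\eps$.

\emph{A packing.} Put $r':=\max\lbrace1,\lfloor r/2\rfloor\rbrace$ and $D:=r'(d-r')$. Then $m\leq5D$ and $rd\leq5D$. Equip $\R^{(d-r')\times r'}$ with the Gaussian measure whose entries are independent and centred with variance $1/(16d)$. By Markov's inequality, the operator-norm unit ball has measure at least $1/2$. Multiplying volume by maximal density, a Hilbert--Schmidt ball of radius $t$ has measure at most $(16e\,dt^2/D)^{D/2}$. This is at most $4^{-D}$ for $t=\sqrt r/100$. A maximal separated subset $\mathcal{B}$ of the unit ball therefore satisfies
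\[
|\mathcal{B}|\geq2^D\qquad\text{and}\qquad\Vert B-B'\Vert_\HS\geq\sqrt r/100\quad\text{for distinct }B,B'\in\mathcal{B}.
\]

Let $0<\delta\leq1/200$. For $B\in\R^{(d-r')\times r'}$, define
\[
U_B:=\exp\left(\delta\begin{pmatrix}0&-B^\top\\B&0\end{pmatrix}\right)\in\SU(d),
\]
and let $Z_B\in\widetilde G$ consist of the first $r$ columns of $U_B$. Consider the Hilbert norm $|Z|_2:=r^{-1/2}\Vert Z\Vert_\HS\leq\Vert Z\Vert$, in which $\widetilde G$ consists of unit vectors. For distinct $B,B'\in\mathcal{B}$, expanding the exponential gives
\[
|Z_B-Z_{B'}|_2\geq\delta/100-\delta^2\geq\delta/200.
\]
Let $\Delta_B(Z)$ be the $|\cdot|_2$-distance from $Z$ to the line $\C Z_B$, and put $h:=\delta/600$. The inner product $t$ of $Z_B$ and $Z_{B'}$ lies in $[0,1]$, so
\[
\Delta_B(Z_{B'})=\sqrt{1-t^2}\geq|Z_B-Z_{B'}|_2/\sqrt2>2h.
\]
The sine of the angle between complex lines is a metric. Hence every $Z\in\widetilde G$ satisfies $\Delta_B(Z)\leq h$ for at most one $B\in\mathcal{B}$.

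\emph{The hard functions.} Fix $\chi\in C^\infty(\R)$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. The functions $\varphi_B:=h^s\chi(\Delta_B^2/h^2)$ on $\C^{d\times r}$ are phase invariant. Since $\Delta_B$ is a Hilbert seminorm dominated by $\Vert\cdot\Vert$, the $j$-th derivative of $\varphi_B$ has norm $\lesssim_jh^{s-j}$. Put $k:=\lceil s\rceil-1$. The bounds for $j=k$ and $j=k+1$ show that the $k$-th derivative is $(s-k)$-H\"older with constant $\lesssim_s1$. For given $Z,Z'\in\widetilde G$, at most two bumps contribute to \eqref{eq:taylor}. Thus there is $c_s>0$ with
\[
f_\omega:=c_s\sum_{B\in\mathcal{B}}\omega_B\varphi_B\in\mathcal{C}^s(G)\qquad\text{for all }\omega\in\lbrace-1,1\rbrace^{\mathcal{B}}.
\]
For $\eps\leq\eps_s$, we can choose $\delta\asymp_s\eps^{1/s}$ so that $c_sh^s=2\eps$. Then $f_\omega(Z_B)=2\eps\,\omega_B$.

\emph{Counting.} Suppose that $Q(f_\omega,\eps)\leq N$ for every $\omega$. Fix $\omega$, and let $p(B)+\frac12$ be the probability that the corresponding circuit returns a positive number on the oracle $U_B$. Then $p$ is real analytic, $|p|\leq1/2$ everywhere, and $\omega_Bp(B)\geq1/6$ on $\mathcal{B}$.

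For $\Vert B\Vert\leq1$, Remark~\ref{rem:model} shows that $\R\ni t\mapsto p(tB)$ is an exponential sum with frequencies in $[-2N\delta,2N\delta]$. By Bernstein's inequality, its $j$-th derivative is bounded by $(2N\delta)^j/2$. Let $P$ be the Taylor polynomial of $p$ at zero of degree $K:=\lfloor20N\delta\rfloor$. For $\Vert B\Vert\leq1$, we obtain
\[
|p(B)-P(B)|\leq\frac{(2N\delta)^{K+1}}{2\,(K+1)!}\leq\frac12\Big(\frac e{10}\Big)^{K+1}<\frac16.
\]
Hence polynomials of degree at most $K$ in $D$ variables realize every sign pattern on $\mathcal{B}$. No non-zero vector of $\R^{\mathcal{B}}$ can then be orthogonal to all their restrictions, so
\[
\binom{K+D}{K}\geq|\mathcal{B}|\geq2^D.
\]
For $K\leq D/10$, the left-hand side is at most $(11e)^{D/10}<2^D$. Therefore $20N\delta>D/10$, which gives $N\gtrsim_sm\eps^{-1/s}$ and completes the proof.
\end{proof}

\begin{remark}
On $\PU(d)$ and $\CP$, our circuits are correct for every global phase of the oracle. By \cite[Theorem~1.1]{tang25b}, controlled calls to $e^{\ii\theta}U$ and its inverse, with $\theta$ uniformly random, can be simulated by the corresponding uncontrolled calls to $U$ and $U^*$. On $\PU(d)$, the optimal rate is therefore attained using only the channel $\varrho\mapsto U\varrho U^*$.
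\end{remark}

\begin{remark}
Theorem~\ref{thm:main} does not determine $Q^{\rightarrow}$ on the two state spaces. It also leaves open the sharp dependence on $d$ for the Sobolev classes of \cite{schmocker26}, where the error is averaged over the input.
\end{remark}

\end{document}
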